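# A Cube Law for the Cost of Uninterrupted Scheduling in Large Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how long graph-structured jobs must wait if a large cluster is to run them at near-optimal cost without interrupting them. The cluster has $n$ identical machines. There are finitely many fixed job types, with Poisson arrivals and exponential durations, and the load per machine is fixed in the interior of the capacity region. For every mean waiting time $w\ge Cn^{-1/2}$, we determine the least excess cost over the static optimum, up to instance-dependent constant factors and an additive constant. It is of order $1$, $1/(nw^3)$ or $1/w$, and a linear-algebraic test tells which. The last case occurs only for loads on finitely many hyperplanes.

In the middle case, a mean wait of order $n^{-1/3}$ is necessary and sufficient for the excess cost of the whole cluster to stay bounded. Waits of order $n^{-1/2}$ or less force an excess of $\Omega(\sqrt n)$. A simple algorithm that does not know the arrival rates attains the last two laws. The lower bounds hold even if all future arrival times are known. The model includes stochastic vector bin packing with departures.

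**Keywords:** Graph Partitioning, Stochastic Bin Packing, Non-preemptive Scheduling, Many-Server Queues

## 1 Introduction

A stream processing job is a graph whose nodes are tasks and whose edges carry data. A cluster runs it by spreading the nodes over machines, and pays for each edge whose ends are separated. Moving a running job is expensive, so a placement normally lasts until the job ends.

Ghaderi, Shakkottai and Srikant [6] introduced a queueing model of this problem. They showed that a scheduler can approach the optimal cost without interruptions, provided that jobs wait long enough. Their analysis bounds the mean of $\log^{1-b}Q$, where $Q$ is a queue length and $0<b<1$, and the bound grows at least linearly with the cluster size. It leaves open how much waiting a large cluster really needs.

Work on stochastic bin packing studies the opposite extreme, in which jobs start on arrival. There the best general guarantee we know of is an excess cost of $O(\sqrt n)$ at system scale $n$ [10].

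This paper determines the trade-off between these extremes. The main finding is a cube law, for which the intuition is as follows. Suppose a machine can change from one efficient packing to another only after two of its jobs have left. It then spends some time partly empty, so each unit of *change* in service capacity has a cost. Random fluctuations move a backlog by $q$ jobs in time about $q^2/n$. To hold the backlog near $q$, the scheduler must change the capacity by about $n/q$ once in each such period. The resulting cost per unit time is
$$\frac{n/q}{q^2/n}=\frac{n^2}{q^3}.$$
This equals $\sqrt n$ at $q=\sqrt n$ and is bounded at $q=n^{2/3}$. The latter backlog corresponds to a mean wait of order $n^{-1/3}$. We identify exactly the loads for which this picture is correct, and determine what happens at all other interior loads.

### 1.1 Related Work

The model and the use of reserved, possibly empty, templates come from [6]. Psychas and Ghaderi [13] study the throughput of non-preemptive packing.

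For infinite-server packing without waiting, Stolyar [14] and Stolyar and Zhong [15] analyze greedy policies on the fluid scale. Hong, Xie and Wang [10] come within $O(\sqrt n)$ of a linear-programming bound, and also allow time-varying job sizes. Waste on roughly the square-root scale is familiar from dynamic storage allocation [3]. Courcoubetis and Weber [4] classify bin packing without departures by the geometry of its optimal packings. Our classification also depends on which packings can be reached from which.

Berry and Gallager [2] and Neely [12] find optimal cost–delay trade-offs when the service rate can be changed freely. We borrow their idea of keeping a backlog in reserve, but the cost of changing the rate leads to a different law. Switching costs and hysteresis appear in server provisioning [5, 11]. Our $1/w$ law is the analogue of the classical relation between spare capacity and delay in a many-server queue [1, 8]. To our knowledge, the cube law and the classification are new.

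### 1.2 Main Contributions

All results concern a fixed instance of the model in Section 2, with an interior load and large $n$.

- **The Optimal Trade-off.** Each load is *flexible*, *rigid* or *critical*. For a mean queue budget $q\ge C\sqrt n$, Corollary 1 gives the following orders. For the unit-size tasks of [6], it also covers all budgets down to a constant.

  | Load | 1 + least excess cost | Least mean wait for bounded excess |
  |---|---|---|
  | flexible | $1$ | $O(1/n)$ |
  | rigid | $1+n^2/q^3$ | $\Theta(n^{-1/3})$ |
  | critical | $1+n/q$ | $\Theta(1)$ |

- **Bounded Excess Cost with Vanishing Delay.** One algorithm attains the rigid and critical laws without knowing the arrival rates. At every non-critical load it achieves excess cost $O(1)$ with mean wait $O(n^{-1/3})$.

- **The Value of Interruptions.** At a rigid load, interruptions sold at any fixed positive price do not improve the cube law. Keeping both the queue and the excess cost bounded requires $\Theta(n)$ interruptions per unit time, the same order as the arrival rate.

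### 1.3 Notations

Constants, including those in $O$, $\Omega$ and $\Theta$, may depend on the instance and the load. They do not depend on $n$, the queue budget or the policy. We write $\mathbf 1_s$ for a unit vector, $|\cdot|$ for the $\ell_1$ norm, and $v^+=\max(v,0)$. For a process $F$,
$$\langle F\rangle=\limsup_{t\to\infty}\frac1t\int_0^t\mathbb E F(s)\,ds .$$

## 2 System Model and Definitions

*Cluster and Jobs:* There are $n$ machines with the same integer capacity vector, and $J$ job types. A job of type $j$ is a fixed graph with nonnegative edge weights. Each node has a nonzero, nonnegative integer demand vector that fits in one machine. To start a job, the scheduler assigns all its nodes to machines, respecting the capacities.

*Cost:* The cost rate $b(t)$ is the total weight of the edges of running jobs whose ends are on different machines, plus $e\ge0$ for each nonempty machine. Unit scalar demands and $e=0$ give the model of [6] with identical machines. Single-node jobs and $e=1$ give vector bin packing.

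*Arrivals and Departures:* Type-$j$ jobs arrive as a Poisson process of rate $n\lambda_j$ and have exponential durations of rate $\mu_j$. All these variables are independent, and the system starts empty. Put $\rho_j=\lambda_j/\mu_j$. Let $Q_j(t)$ and $N_j(t)$ count the waiting and running jobs of type $j$, and let $X_j=Q_j+N_j$.

*Policies:* A policy may be randomized and history-dependent, and may know all arrival times in advance. It learns a job's duration only when the job ends. An *interruption* removes an unfinished job from its machines, either to move it or to return it to the queue. Completed work is kept. We write
$$\bar Q=\langle |Q|\rangle,\qquad I=\limsup_{t\to\infty}t^{-1}\,\mathbb E[\text{number of interruptions by time }t].$$
Following Little's law, we call $\bar Q/(n|\lambda|)$ the mean wait.

*Splits and Patterns:* A *split* $P$ of a job partitions its nodes into *pieces*, each of which fits in a machine. The *size* of a piece is its total demand vector. Let $b_P$ be the weight of the edges between pieces, and let the vector $a_P$ count the pieces of each size. A *pattern* $c$ is a vector of piece counts that fits in one machine. Its cost is $e_c=e$ if $c\ne0$, and $e_0=0$. Grouping the nodes of each running job by machine gives every running job a split and every machine a pattern.

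*Templates:* A *template* is a reservation of space for each piece of a split, and can hold one job of that type. We allow two pieces of a template to share a machine, since this can only lower the cost.

## 3 Problem Formulation

Let $x=(x_c)$ be indexed by patterns and $z=(z_P)$ by splits. Call $(x,z)$ *balanced* if $\sum_Pz_Pa_P=\sum_cx_cc$. Let $N_j(z)$ be the sum of $z_P$ over the splits of type $j$.

**Definition 1 (Static Problem).**
$$G(\rho)=\min\Big\{\sum_Pb_Pz_P+\sum_ce_cx_c:\ (x,z)\ge0\text{ balanced},\ \sum_cx_c=1,\ N(z)=\rho\Big\}.$$
The *capacity region* $\Lambda$ is the set of loads for which this problem is feasible.

The set $\Lambda$ is a polytope, and $G$ is convex and piecewise affine on it. **Throughout, $\rho$ lies in the interior of $\Lambda$.**

The *gap* of a policy is $\Delta=\langle b\rangle-nG(\rho)$. It is nonnegative whenever $\bar Q<\infty$, even if interruptions are allowed (Lemma 2). We study
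$$\Delta_n(q)=\inf\{\Delta:\ \text{the policy never interrupts and }\bar Q\le q\}.$$

**Definition 2 (Moves and Classes).** A split or pattern is *efficient* if it has positive weight in some optimal solution for $\rho$. There is a *move* $c\to c'$ between efficient patterns if $c'\ge c-\mathbf 1_s$ for some size $s$. The strongly connected components of the resulting directed graph are the *classes*.

Thus a move is a change of pattern that needs at most one departure.

**Definition 3 (Types of Load).** Consider balanced real vectors $(x,z)$, of any sign, supported on the efficient patterns and splits. Let $L_0$ be the space of their images $N(z)$ when $\sum_cx_c=0$. Let $L_1\subseteq L_0$ be the space of their images when $\sum_{c\in\Gamma}x_c=0$ for every class $\Gamma$. The load is

- *flexible* if $L_1=\mathbb R^J$;
- *rigid* if $L_1\ne L_0=\mathbb R^J$;
- *critical* if $L_0\ne\mathbb R^J$.

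Lemma 2 shows that $\rho$ is non-critical exactly when $G$ is affine near $\rho$. Critical loads therefore lie on finitely many hyperplanes.

**Example.** Let machines have six slots, with unit demands, unit edge weights and $e=0$. Type 1 is a 4-cycle and type 2 is a triangle. Then $\Lambda=\{\rho\ge0:4\rho_1+3\rho_2\le6\}$.

If $2\rho_1+\rho_2<2$, no job needs to be cut. The efficient patterns, listed by piece sizes, are $\emptyset$, $\{3\}$, $\{3,3\}$ and $\{4\}$. They form one class, and the load is flexible.

If $2\rho_1+\rho_2>2$, some 4-cycles are cut into two adjacent pairs, and $G=2\rho_1+\rho_2-2$. Optimality is certified by pricing pieces of sizes $4,3,2,1$ at $2,1,0,0$ and a machine at $2$. The efficient patterns $\{4\}$ and $\{4,2\}$ form one class, and $\{3,3\}$ forms another. The number of triangles is twice the number of machines in the second class, so the load is rigid.

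Loads on the line $2\rho_1+\rho_2=2$ are critical.

## 4 Limits on All Scheduling Algorithms

**Theorem 1.** *Every policy with $\bar Q<\infty$ satisfies the following.*

*(a) If $\rho$ is not flexible, then*
$$\Delta+I=\Omega\Big(\frac{n^2}{(\bar Q+\sqrt n)^3}\Big).$$

*(b) If $\rho$ is critical, then, whatever the value of $I$,*
$$\Delta=\Omega\Big(\frac{n}{\bar Q+\sqrt n}\Big).$$

By part (a), a policy that never interrupts cannot make both its gap and its queue $o(\sqrt n)$ at a rigid load. Theorem 4 will say how many interruptions this takes.

## 5 Optimal Algorithms without Service Interruptions

We group the machines into $\lfloor n/d\rfloor$ *cells* of a constant size $d$, and leave the remainder unused. A *design* is an arrangement of templates in a cell. Its *nominal cost* is the total cost of its splits and patterns, which bounds the actual cost of the cell.

**Lemma 1.** *There are an integer $d$ and finitely many designs, independent of $n$ and $\rho$, with the following property. For each $K\in n\Lambda$ there is a* layout, *assigning a design to every cell, such that*

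1. *it has $K_j+O(1)$ templates of type $j$;*
2. *its nominal cost is $nG(K/n)+O(1)$;*
3. *the layouts for $K$ and $K'$ differ in $O(1+|K-K'|)$ cells.*

*The implied constants do not depend on $\rho$.*

The algorithm takes a budget $q\in[\sqrt n,n]$ and two constants $\kappa$ and $\alpha$. Put $r_0=\lceil\alpha\sqrt n\rceil$ and $r_\ell=2^\ell r_0$. Let $L\ge1$ be the least index with $r_L\ge q$.

For each type, the algorithm keeps an integer estimate $M_j$ of $n\rho_j$ and a *level* $R_j\in\{r_0,\dots,r_L\}$. Initially $M_j=0$, $R_j=r_0$, and the layout is arbitrary. Write $V_j=X_j-M_j$.

> **Algorithm 1: Backlog Ladder**
>
> After every arrival, departure or change of an estimate:
>
> 1. While $V_j\ge2R_j$ and $R_j<r_L$, double $R_j$. While $V_j\le R_j/2$ and $R_j>r_0$, halve $R_j$.
> 2. Set $K_j=M_j-\kappa n/R_j$ if $R_j<r_L$, and $K_j=M_j+\kappa n/r_L$ if $R_j=r_L$. The target is the layout for $K$. If $K\notin n\Lambda$, keep the previous target.
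> 3. A cell whose design differs from its target is *closed* and accepts no jobs. A closed cell adopts its target design as soon as it is empty.
> 4. Start waiting jobs in the free templates of open cells.
>
> At each integer time $t\ge1$, let $\hat M_j$ be the number of type-$j$ arrivals so far, divided by $\mu_jt$. If $|\hat M_j-M_j|>1+t^{-1/4}$, replace $M_j$ by the integer nearest to $\hat M_j$.

Below the top level, the algorithm provides slightly too little capacity, so a backlog builds up and keeps the templates full. The shortfall is largest when the backlog is smallest.

**Theorem 2.** *There are constants $\kappa$ and $\alpha$, independent of the arrival rates, such that the following holds for large $n$ and $\sqrt n\le q\le n$. Algorithm 1 never interrupts a job, has $\bar Q=O(q)$, and has*
$$\Delta=\begin{cases}O(1+n^2/q^3)&\text{if $\rho$ is not critical},\\ O(n/q)&\text{if $\rho$ is critical}.\end{cases}$$

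At a flexible load, capacity can follow the number of jobs directly.

**Theorem 3.** *If $\rho$ is flexible, then for large $n$ there is a policy that knows $\rho$, never interrupts, and has $\bar Q=O(1)$ and $\Delta=O(1)$.*

Say that an instance has *spare room* if there is a single resource and all demands equal one, or if the empty pattern is efficient.

**Corollary 1.** *There is a constant $C$ such that, for large $n$ and all $q\ge C\sqrt n$,*
$$1+\Delta_n(q)=\begin{cases}\Theta(1)&\text{if $\rho$ is flexible},\\ \Theta\big(1+n^2/(q+\sqrt n)^3\big)&\text{if $\rho$ is rigid},\\ \Theta\big(1+n/(q+\sqrt n)\big)&\text{if $\rho$ is critical}.\end{cases}$$
*If the load is flexible or the instance has spare room, this holds for all $q\ge C$.*

**Corollary 2.** *Consider vector bin packing at a non-critical load. Suppose the empty pattern is efficient and no efficient pattern consists of a single job. Then the load is rigid. Without interruptions, a mean wait of order $n^{-1/3}$ is therefore necessary and sufficient to use only $nG(\rho)+O(1)$ machines on average.*

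The last result concerns the range that policies without interruptions cannot reach.

**Theorem 4.** *Let $\rho$ be rigid. There is $\gamma>0$ such that the following holds for large $n$ and $1\le u\le\gamma\sqrt n$. Every policy with $\Delta\le u$ and $\bar Q\le u$ has $I=\Omega(n/u)$. Some policy has $\Delta=O(u)$, $\bar Q=O(1)$ and $I=O(n/u)$.*

*Remark 1. Complexity:* Algorithm 1 keeps one queue and one list of free templates per type. It does constant work per arrival, departure or retargeted cell. The designs are computed once, from a linear program whose size does not depend on $n$. Neither that size nor our constants are claimed to be polynomial in the sizes of the graphs.

## 6 Proofs

### 6.1 The Static Problem

Averaging optimal solutions gives an optimal $(x^*,z^*)$ that is positive on every efficient coordinate. Let $D(t)$ be the number of running jobs with inefficient splits plus the number of machines with inefficient patterns.

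**Lemma 2.** *(a) There are $y\in\mathbb R^J$ and $y_0\in\mathbb R$ with $G(\rho)=y\cdot\rho+y_0$ such that every balanced $(x,z)$ satisfies*
$$\sum_Pb_Pz_P+\sum_ce_cx_c=y\cdot N(z)+y_0\sum_cx_c+\sum_P\hat b_Pz_P+\sum_c\hat e_cx_c. \tag{1}$$
*Here $\hat b_P$ and $\hat e_c$ are zero on efficient coordinates and positive elsewhere.*

*(b) The load is non-critical if and only if $G$ is affine near $\rho$. In that case $G(\rho')=y\cdot\rho'+y_0$ near $\rho$.*

*(c) If $\bar Q<\infty$, then $t^{-1}\int_0^t\mathbb EN_j\to n\rho_j$ and $\Delta=\Omega(\langle D\rangle)$.*

*Proof.* (a) A linear program with a finite optimum has a dual optimum whose reduced costs vanish exactly on the variables that are positive in some primal optimum [7]. Equation (1) is the identity defining these reduced costs.

(b) By (1), $G(\rho')\ge y\cdot\rho'+y_0$ on $\Lambda$. If $L_0=\mathbb R^J$, we reach every nearby $\rho'$ by perturbing $(x^*,z^*)$ on its support. Then (1) gives equality.

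Conversely, if $G$ is affine near $\rho$, it equals its supporting function $y\cdot\rho'+y_0$ there. By (1), the optimal solutions for nearby $\rho'$ use only efficient coordinates. Subtracting $(x^*,z^*)$ shows that $\rho'-\rho\in L_0$.

(c) We have $\mathbb EX_j(t)=n\lambda_jt-\mu_j\int_0^t\mathbb EN_j$. This function is nonnegative and Lipschitz, and its integral over $[0,t]$ grows at most linearly. It is therefore $o(t)$, which gives the limit. Now apply (1) to the actual counts of splits and patterns, and average over time. ∎

*Proof of Lemma 1.* The balanced $(x,z)\ge0$ with $\sum_cx_c=1$ form a rational polytope. The graph of $G$ is the lower boundary of its image under the map to load and cost. Each vertex $(\rho^i,G(\rho^i))$ of this boundary is thus the image of a rational point $(x^i,z^i)$.

Choose $d$ to clear all denominators. Design $i$ gives pattern $c$ to $dx^i_c$ machines. By balance, the places in these patterns can be grouped into $dz^i_P$ templates of each split $P$.

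Triangulate the subdivision of $\Lambda$ into affine regions of $G$, adding no vertices. The barycentric coordinates $w_i(\cdot)$ are Lipschitz, and
$$\sum_iw_i(\rho')\rho^i=\rho',\qquad \sum_iw_i(\rho')G(\rho^i)=G(\rho').$$
Give design $i$ to cell $k$ when
$$\sum_{i'<i}w_{i'}(K/n)<\frac{k}{\lfloor n/d\rfloor}\le\sum_{i'\le i}w_{i'}(K/n).$$
Design $i$ is then used $(n/d)w_i(K/n)+O(1)$ times, which gives properties 1 and 2. Each boundary between designs moves by $O(1+|K-K'|)$ cells, which gives property 3. ∎

### 6.2 Proof of Theorem 1

*Proof Outline.* Step 1 finds a combination of service capacities that is expensive to change. Step 2 shows that short queues keep the corresponding workload near a constant. Step 3 shows that the randomness of the arriving work then forces the capacities to change.

#### Step 1: An Almost Conserved Quantity

Choose $\theta\ne0$ orthogonal to $L_1$. On the efficient coordinates, the functional $\theta\cdot N(z)$ vanishes whenever $(x,z)$ is balanced and all class sums vanish. Hence there are a vector $\pi$ and numbers $\phi_\Gamma$ such that, on these coordinates,
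$$\theta\cdot N(z)=\pi\cdot\Big(\sum_Pz_Pa_P-\sum_cx_cc\Big)+\sum_\Gamma\phi_\Gamma\sum_{c\in\Gamma}x_c. \tag{2}$$

Label each machine by the class of its most recent efficient pattern, and arbitrarily until it has had one. Let $U(t)$ be the sum of $\phi$ over the labels of all machines. Applying (2) to the efficient part of the actual state gives
$$\theta\cdot N(t)=U(t)+O(D(t)). \tag{3}$$

Let $\tau$ be the limit superior of the expected total variation of $U$ per unit time. We claim that
$$\tau=O(\langle D\rangle+I)=O(\Delta+I). \tag{4}$$

Call the removal of a piece from a machine *costly* if it is due to an interruption, or if the machine was inefficient just beforehand. Machines and jobs have boundedly many pieces. So costly removals occur at long-run rate $O(\langle D\rangle+I)$.

Suppose a machine passes from an efficient pattern $c$ to its next efficient pattern $c'$ with no costly removal. It has then lost at most one piece, so $c\to c'$ is a move. Moves between distinct classes contain no cycle of classes. A machine therefore changes its label only boundedly often before its first costly removal, and between any one costly removal and the next. Together with Lemma 2(c), this proves (4).

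If $\rho$ is critical, choose $\theta$ orthogonal to $L_0$. Then (2) holds with all $\phi_\Gamma$ equal, so $U$ is constant and $\tau=0$.

#### Step 2: The Workload

Let $A_j(t)$ be the total duration of the type-$j$ jobs that arrive by time $t$. Their remaining work is
$$W_j(t)=A_j(t)-\int_0^tN_j(s)\,ds. \tag{5}$$
Let $W_j^\infty\le W_j$ be the remaining work when the same jobs all start on arrival, with unlimited capacity. It is compound Poisson with variance $O(n)$, and its mean tends to $n\rho_j/\mu_j$.

Consider a job of duration $S$ with remaining work $v(s)$. The integral of $v$ over its periods of service up to time $t$ is $(S^2-v(t)^2)/2$. This is at most the corresponding integral in the unlimited system. So $\int_0^t(W_j-W_j^\infty)$ is at most the time integral of the remaining work of the waiting type-$j$ jobs.

Given the history, each waiting job has mean remaining work $1/\mu_j$. Thus $\langle W_j-W_j^\infty\rangle\le\bar Q/\mu_j$. Putting $\tilde W=\sum_j\theta_j(W_j-n\rho_j/\mu_j)$, we obtain
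$$\langle|\tilde W|\rangle=O(\bar Q+\sqrt n). \tag{6}$$

#### Step 3: Second Differences

For $T\ge1$, write $\delta^2F(t)=F(t+2T)-2F(t+T)+F(t)$, and let $\xi=\delta^2(\theta\cdot A)(t)$. This is a difference of two independent, identically distributed compound Poisson variables. We have $\mathbb E\xi^2=\Theta(nT)$ and $\mathbb E\xi^4=O((nT)^2)$. By Hölder's inequality,
$$\mathbb E|\xi|\ge\frac{(\mathbb E\xi^2)^{3/2}}{(\mathbb E\xi^4)^{1/2}}=\Omega(\sqrt{nT}). \tag{7}$$

On the other hand, (3) and (5) give
$$|\xi|\le|\delta^2\tilde W(t)|+\int_t^{t+T}|U(s+T)-U(s)|\,ds+O\Big(\int_t^{t+2T}D(s)\,ds\Big).$$
The middle term is at most $T$ times the variation of $U$ on $[t,t+2T]$. Take expectations and average over $t$. With $u=\bar Q+\sqrt n$, this yields
$$\sqrt{nT}\le C\,(u+T^2\tau+T\Delta)$$
for a constant $C\ge1$.

Choose $T=4C^2u^2/n$, which is at least 1. Then $u\le T^2\tau+T\Delta$. By (4), $\Delta+I=\Omega(u/T^2)=\Omega(n^2/u^3)$, which is (a). In the critical case $\tau=0$, so $\Delta\ge u/T=\Omega(n/u)$, which is (b). ∎

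### 6.3 Proof of Theorem 2

*Proof Outline.* Closing cells for one type disturbs the service of other types, which may then close further cells. Step 1 bounds this disturbance. Step 2 builds a potential that controls the feedback. Steps 3 and 4 deduce the queue and cost bounds.

#### Step 1: Estimates and Drifts

By Poisson tail bounds, the probability that $|\hat M_j-n\rho_j|>t^{-1/4}$ at time $t$ decays exponentially in $\sqrt t$. Once these events have ceased and $t$ exceeds a deterministic time, the update rule replaces any $M_j$ with $|M_j-n\rho_j|>1$ by one within distance 1, and changes no other $M_j$. So there is a random time $t_0$, with all moments finite, after which $M$ is constant and $|M_j-n\rho_j|\le1$.

We will apply Dynkin's formula to nonnegative functions of at most quadratic growth. All terms accumulated up to $t_0$ are bounded by a polynomial in $t_0$ and the number of arrivals by then. They have finite expectation and do not affect long-run averages. It therefore suffices to prove drift inequalities after $t_0$. For large $n$ we then have $K=n\rho+O(\sqrt n)\in n\Lambda$ and $r_L\le2n$.

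Let $H$ be the number of jobs in closed cells, and let $Y_j=(K_j-X_j)^+$. Every closed cell is nonempty. If a type-$j$ job is waiting, every open template of that type is full. So Lemma 1 gives a constant $C_0$ with
$$|N_j-(K_j-Y_j)|+1\le C_0(1+H). \tag{8}$$

Type-$j$ arrivals and departures have total rate at most $\sigma n$, for a constant $\sigma$ valid throughout $\Lambda$. Put
$$\kappa=\max\{4C_0,\ (64J\sigma+8)/\mu_{\min}\}.$$
We choose $\alpha$ last, with $\alpha^2\ge\kappa$. The constants $C_1,C_2,C_3,B_1,B_2,B_3$ below depend on neither $\alpha$ nor $\rho$.

Fix a type and drop its index. The level rule ensures that $V<2R$ if $R<r_L$, and that $V>R/2$ if $R>r_0$. Since $|K-M|\le\kappa n/r_0\le r_0$, we have $Y=0$ whenever $V\ge r_0$. In particular, $Y=0$ whenever $R>r_0$.

The drift of $V$ is $\beta=\mu(n\rho-N)$. By (8) and $\kappa n/R\ge2C_0$,
$$\begin{aligned}
\beta&\ge\mu\big(\kappa n/(2R)+Y-C_0H\big)&&\text{if }R<r_L,\\
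\beta&\le\mu\big(-\kappa n/(2R)+C_0H\big)&&\text{if }R=r_L,\\
|\beta|&\le\mu\big(2\kappa n/R+C_0H\big)&&\text{if }V\ge r_0.
\end{aligned}\tag{9}$$

Write $\mathcal DF$ for the expected rate of change of $F$ due to arrivals and departures, measured *before* any resulting change of level. Level changes are treated separately. Put $\psi=n^2/r_L^3$.

#### Step 2: The Cost of Reconfiguration

Let $f(v)=n/v$ for $v\ge r_0/2$, and extend $f$ by its tangent line for smaller $v$. At level $R$ we have $|f'(V)|\le4n/R^2\le4/\alpha^2$, and $f''\le16n/R^3$ on $[V-1,V+1]$. Hence
$$\mathcal Df(V)\le f'(V)\beta+8\sigma n^2/R^3 .$$

If $R<r_L$, then $f'(V)\le-n/(4R^2)$, and we use the first line of (9). If $R=r_L$, we use the third line. Recall that $Y>0$ only at level $r_0\le2\alpha\sqrt n$. By the choice of $\kappa$, in both cases
$$\mathcal Df(V)\le-\frac{n^2}{R^3}-\frac{\mu Y}{16\alpha^2}+C_1\psi+\frac{C_1H}{\alpha^2}. \tag{10}$$

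Next, let $\tilde V$ be $V$ clipped to $[r_0,r_L]$, and put
$$h=n(\tilde V-R)^2/R^3 .$$
A step $\pm1$ of $V$ changes $(\tilde V-R)^2$ by at most
$$\pm2(\tilde V-R)\,\mathbb 1\{r_0\le V\le r_L\}+1.$$
This also holds at the two endpoints, because $r_0\le R\le r_L$. Since $|\tilde V-R|\le R$, the third line of (9) gives
$$\mathcal Dh\le C_2\big(n^2/R^3+H/\alpha^2\big). \tag{11}$$

Now consider a change from level $R$. It occurs when $V$ equals $2R$ or $R/2$, and the new level equals $V$. So $h$ falls from at least $n/(4R)$ to zero. The target $K$ moves by at most $3\kappa n/R$. Since $n/R\ge1/2$, Lemma 1 shows that $H$ rises by at most $B_1n/(4R)$, for a constant $B_1$.

Restore the indices, put $B_2=B_1C_2+1$, and define
$$\Phi=H+B_1\sum_jh_j+B_2\sum_jf(V_j).$$
Level changes never increase $\Phi$. Closed cells accept no jobs, so $\mathcal DH\le-\mu_{\min}H$. For large $\alpha$, (10) and (11) give
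$$\mathcal D\Phi\le-\frac{\mu_{\min}}2H-\sum_j\frac{n^2}{R_j^3}-\frac{\mu_{\min}}{16\alpha^2}\sum_jY_j+C_3\psi. \tag{12}$$
Since $\Phi\ge0$, Dynkin's formula yields
$$\langle H\rangle=O(\psi),\qquad\langle Y_j\rangle=O(\psi),\qquad\langle n^2/R_j^3\rangle=O(\psi). \tag{13}$$

#### Step 3: The Queues

Let $g(v)=0$ for $v\le r_L$, and let $g'(v)=\min\{1,(v-r_L)/r_L\}$ for larger $v$. If $g'(V_j)>0$, then type $j$ is at the top level. By (9),
$$\mathcal Dg(V_j)\le-\frac{\mu_j\kappa n}{2r_L}g'(V_j)+\mu_jC_0H+\frac{\sigma n}{2r_L}.$$

Put $S=\sum_jg(V_j)+B_3\Phi$, where $B_3\ge1$ and $B_3\mu_{\min}/2\ge1+C_0\sum_j\mu_j$. Require also that $\alpha^2\ge B_3C_3$. Since $\psi\le n/(\alpha^2r_L)$, inequality (12) gives
$$\mathcal DS\le-\frac{\mu_{\min}\kappa n}{2r_L}\sum_jg'(V_j)-H-\frac{\mu_{\min}}{16\alpha^2}\sum_jY_j+\Big(\frac{J\sigma}2+1\Big)\frac n{r_L}.$$

The right side is at most $-n/r_L$ if some $V_j\ge2r_L$. Because $n/r_L\le r_L$, the same holds if $H$ or some $Y_j$ exceeds a large constant times $r_L$.

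In every other state, $H$ and all the $|V_j|$ are $O(r_L)$, since $Y_j\ge-V_j-r_0$. In such a state $S=O(r_L)$. Hence there is $s_0=O(r_L)$ such that $\mathcal DS\le-n/r_L$ whenever $S>s_0$.

Arrivals and departures occur at rate $O(n)$, and each changes $S$ by $O(1)$ before any level change. Level changes do not increase $S$. The drift of $((S-s_0)^+)^2$ is therefore at most
$$-\frac{2n}{r_L}(S-s_0)^++O(n).$$
Thus $\langle S\rangle=O(r_L)$, and so $\langle V_j^+\rangle=O(r_L)$. By (8), $Q_j\le V_j^++r_0+C_0(1+H)$. Since $r_L=\Theta(q)$, we conclude that $\bar Q=O(q)$.

#### Step 4: The Gap

By Lemma 1, $b(t)\le nG(K/n)+O(1+H)$.

If $\rho$ is not critical, then $nG(K/n)=nG(\rho)+y\cdot(K-n\rho)$. By (8), $K=N+Y+O(1+H)$. Lemma 2(c) and (13) now give $\Delta=O(1+\psi)$.

For any load, $G$ is Lipschitz, so $\Delta=O(1+\psi+\sum_j\langle n/R_j\rangle)$. Since $R_j\le r_L$, we have $n/R_j\le(r_L^2/n)\,(n^2/R_j^3)$. By (13), $\langle n/R_j\rangle=O(n/r_L)$, and hence $\Delta=O(n/q)$. ∎

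### 6.4 Proof of Theorem 3

#### Step 1: Plans

A *plan* is an arrangement of templates that uses only efficient splits and patterns. The balanced vectors on the efficient coordinates form a rational subspace, so each of them is within $O(1)$ of an integer one. Apply this to $(n-C)(x^*,z^*)$ for a large constant $C$. We obtain a plan with counts
$$(x^0,z^0)=n(x^*,z^*)+O(1),\qquad\sum_cx_c^0\le n. \tag{14}$$

Since $L_1=\mathbb R^J$, there are an integer $d'\ge1$ and balanced integer vectors $(x^j,z^j)$ on the efficient coordinates, with zero class sums and $N(z^j)=d'\mathbf 1_j$. We use plans with counts
$$(x^0,z^0)+\sum_ji_j(x^j,z^j),\qquad i_j\in\mathbb Z,\quad|i_j|\le\eta n.$$
For all small enough $\eta>0$, every efficient coordinate of such a plan is $\Omega(n)$, with a constant independent of $\eta$. The plan has $K_j=n\rho_j+d'i_j+O(1)$ templates of type $j$. By (1), its nominal cost is $y\cdot K+y_0n+O(1)$.

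#### Step 2: Changing the Plan

Divide time into slots of length $1/n$, and start jobs only at slot boundaries. At the start of a slot, fill as many templates as possible, so that $N_j=\min(X_j,K_j)$. Let $\varsigma_j$ be the sign of $X_j-K_j$, replaced by zero if $|i_j+\varsigma_j|>\eta n$.

At the end of the slot we try to change the counts by $(\delta x,\delta z)=\sum_j\varsigma_j(x^j,z^j)$. Classes are strongly connected and $\delta x$ has zero class sums. So $\delta x$ is a sum of boundedly many vectors $\mathbf 1_{c'}-\mathbf 1_c$, each coming from a move $c\to c'$. Call the change *ready* if both of the following hold.

1. Each of these moves can be given its own machine with planned pattern $c$, on which deleting the vacant templates leaves a pattern at most $c'$.
2. For every split $P$, the number $v_P$ of vacant templates is at least $-\delta z_P$.

If the change is ready, delete all vacant templates and give the chosen machines their new patterns. The free places then have count vector
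$$\sum_Pv_Pa_P+\sum_c\delta x_c\,c=\sum_P(v_P+\delta z_P)a_P .$$
Regroup them into $v_P+\delta z_P$ templates of each split $P$. No running job is touched. If the change is not ready, keep the plan.

The change is ready with conditional probability at least some $p>0$ that is independent of $n$ and $\eta$. To see this, set aside for each move its own set of $\Omega(n)$ machines with pattern $c$. If $c'\ge c$, any of them will do. Otherwise, it suffices that one of $\Omega(n)$ distinct templates be vacant, namely one with a piece of the required size on one of these machines. Condition 2 likewise asks for boundedly many vacancies among $\Omega(n)$ templates.

Templates are vacant at the end of the slot independently, each with probability at least $1-e^{-\mu_{\min}/n}$. So each requirement has probability bounded away from zero. Increasing events of independent variables are positively correlated [9], which gives $p$.

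#### Step 3: Tracking

Choose $\eta$ small enough that also $\mu_{\max}\eta\le p/2$. Let $Z_j=X_j-K_j$ at the start of a slot. The mean change of $X_j$ during the slot is $\mu_j(\rho_j-N_j/n)+O(1/n)$.

Suppose $Z_j>0$, so that $N_j=K_j$. If $\varsigma_j=1$, the mean change of $Z_j$ is at most $\mu_jd'\eta-d'p+O(1/n)$. Otherwise $i_j$ is at its upper limit, and the mean change is $-\mu_jd'\eta+O(1/n)$. For large $n$, both are below a negative constant.

If $Z_j<0$, then $N_j<K_j$, and the same argument bounds the mean change below by a positive constant.

The increments of $Z_j$ have bounded second moments. Summing the drift of $Z_j^2$ therefore shows that the long-run mean of $|Z_j|$ is $O(1)$. A slot contains $O(1)$ events in expectation, so $\bar Q=O(1)$ and $\langle|K-N|\rangle=O(1)$. The nominal cost in Step 1 and Lemma 2(c) give $\Delta=O(1)$. ∎

## 7 Conclusions

For a fixed set of job types in a large cluster, the order of the cost–delay trade-off is determined by the efficient splits and patterns, and by which patterns are one departure apart. Outside finitely many hyperplanes of loads, a vanishing mean wait brings the whole cluster within a constant of the static optimum, with no interruptions. At rigid loads the required wait is of order exactly $n^{-1/3}$.

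We have determined orders of growth and not leading constants. The constant in the cube law, general duration distributions, and job graphs that grow with the cluster remain open.

## Appendix A: Proofs of the Corollaries

*Proof of Corollary 1.* The lower bounds follow from Theorem 1 with $I=0$ and from $\Delta\ge0$. The flexible upper bound is Theorem 3. For $q\ge C\sqrt n$, the other upper bounds follow from Theorem 2 with budget $\min(q/C,n)$.

It remains to achieve $\Delta=O(\sqrt n)$ and $\bar Q=O(1)$ when there is spare room. The plan (14) exists for every load, and we keep it fixed. It has $n\rho_j+O(1)$ *main* templates of type $j$ and nominal cost $nG(\rho)+O(1)$.

With unit demands, the plan leaves $\Omega(n)$ slots unused, because $\rho$ is interior. If the empty pattern is efficient, it leaves $\Omega(n)$ machines unused. In either case, use this space for $\Omega(n)$ *overflow* templates of each type. Start each job as soon as possible, preferring main templates.

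Each type is then an M/M/$k$ queue with $k=\Theta(n)$ and utilization bounded away from one, so $\bar Q\to0$. The number of busy main templates stochastically dominates the occupancy of an Erlang loss system with offered load $n\rho_j$ and $n\rho_j+O(1)$ servers. By Erlang's formula, that system has blocking probability $O(n^{-1/2})$. So on average $O(\sqrt n)$ overflow templates are busy, and each adds $O(1)$ to the cost. ∎

*Proof of Corollary 2.* No nonempty efficient pattern has a move to the empty pattern, so the empty pattern is a class by itself. For any $(x,z)$ in the definition of $L_1$, equation (1) then gives
$$y\cdot N(z)=\sum_{c\ne0}x_c=0.$$
Applying (1) to a single empty machine gives $y_0=0$. Hence $y\cdot\rho=G(\rho)>0$, so $y\ne0$ and $L_1\ne\mathbb R^J$. The load is not critical, so it is rigid. Now apply Corollary 1. ∎

## Appendix B: Proof of Theorem 4

*Lower bound.* Use $\theta$, $U$ and $\tau$ from Section 6.2. Let $X_j^\infty\le X_j$ count the jobs present in the unlimited system. Both $X_j^\infty$ and $N_j$ have long-run mean $n\rho_j$, so $\langle|X-X^\infty|\rangle=\bar Q$. By (3) and Lemma 2(c),
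$$\langle|\theta\cdot X^\infty-U|\rangle=O(\Delta+\bar Q)=O(u).$$

Let $1/n\le T\le1$. The increment $X_j^\infty(t+T)-X_j^\infty(t)$ is a difference of two independent Poisson variables. As $t\to\infty$, both means tend to $n\rho_j(1-e^{-\mu_jT})=\Theta(nT)$. The moment bound in (7) therefore gives
$$\sqrt{nT}\le C(u+T\tau)$$
for a constant $C\ge1$.

Take $T=4C^2u^2/n$, which is at most 1 if $\gamma$ is small. Then $\tau=\Omega(n/u)$, and (4) gives $u+I=\Omega(n/u)$. Since $u\le\gamma^2n/u$, a small enough $\gamma$ yields $I=\Omega(n/u)$.

*Upper bound.* Increasing $u$ by a bounded amount, assume that it is an integer exceeding the error in property 1 of Lemma 1. Choose $\eta>0$ so that $G$ is affine on the box of radius $\eta$ around $\rho$.

Keep a marker $R_j$, initially zero, and reset it to $X_j$ whenever $|X_j-R_j|=u$. Let $K_j$ be $R_j+2u$, clipped to $[n(\rho_j-\eta),\,n(\rho_j+\eta)]$. When $K$ changes, interrupt the jobs in the affected cells and install the new layout at once. Always fill as many templates as possible.

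Then $\min(X_j,k_j)\le N_j\le X_j$, where $k_j=n(\rho_j+\eta)-O(1)$. So $X_j$ lies stochastically between an M/M/$\infty$ queue and an M/M/$k_j$ queue. This gives $\bar Q=O(1)$ and $\langle|N_j-n\rho_j|\rangle=O(\sqrt n)$. Also,
$$|K_j-N_j|\le O(u)+\big(n(\rho_j-\eta)-X_j\big)^+,$$
and the last term has long-run mean $O(1)$. Lemmas 1 and 2 give $\Delta=O(u)$.

Apart from resets, $(X_j-R_j)^2$ has drift at most $2u\mu_j|N_j-n\rho_j|+O(n)$. The long-run mean of this bound is $O(n)$, since $u=O(\sqrt n)$. Each reset lowers $(X_j-R_j)^2$ by $u^2$, so resets occur at rate $O(n/u^2)$. By Lemma 1, each reset interrupts $O(u)$ jobs. Hence $I=O(n/u)$. ∎
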